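# Predicting from noisy curves with shifted jumps: the limits of fixed Hilbertian semimetrics and an optimal curve-adapted semimetric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which semimetrics allow optimal local averaging from $n$ curves recorded at $N$ points in Gaussian noise. Consider random shifts of a template of bounded variation with a jump, and a response that is $\alpha$-Hölder in the shift. For $N^6\le n\le \exp(N^{1/4})$, the best worst-case risk of kernel and nearest neighbour rules based on a fixed Hilbertian semimetric has exact order $(N^2\log n)^{-2\alpha/3}$. This remains true if an oracle selects among $\exp(N^{1/4})$ such rules. By contrast, the optimal risk $N^{-2\alpha}$ is reached from $N^3$ curves by a semimetric that is rebuilt, scale by scale, around the new curve. This construction runs in polynomial time and applies to every doubling distribution of curves, given the noise level $\sigma$ and the doubling constant. In intrinsic dimension $D$ and for $\beta$-Hölder regression operators, it attains the rate $n^{-2\beta/(2\beta+D)}+(\sigma^4N/n)^{2\beta/(4+D)}+\sigma^{2\beta}$, which we prove to be minimax, with no logarithmic gap.

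*Keywords:* functional data, nonparametric regression, semimetric, misalignment, measurement error, minimax rate

## 1. Introduction

In the approach of Ferraty and Vieu [1], a response is predicted by averaging over the training curves that are close to the new curve for some semimetric. The $L_2$, derivative-based and projection-based semimetrics all have the form $\|B(x-x')\|$, with one linear map $B$ for all curves. We call such semimetrics *Hilbertian*.

Timmermans, Delsol and von Sachs [2] used instead the Bagidis semimetric, in which every curve has its own hierarchical basis. In their experiments it beat the usual choices on noisy curves whose sharp patterns move horizontally. They proved an upper bound on a fixed grid, and the optimality of cross-validation within a polynomially large list of semimetrics. Two questions remain. Could a better choice of $B$ have done as well as a basis that depends on the curve? And what is the best accuracy that any method can achieve?

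We answer both questions under Gaussian noise. For shifted jumps, local averaging with a fixed Hilbertian semimetric resolves about $(N/\log n)^{1/3}$ grid steps and no fewer, up to sample sizes $\exp(N^{1/4})$ (Theorem 1). A hierarchy of bases adapted to the new curve resolves a bounded number of steps from $N^3$ curves (Corollary 4). It needs no knowledge of the pattern, and it is minimax over all doubling distributions of a given dimension (Theorems 2 and 3).

Theorem 1 is in the spirit of the gap between linear and nonlinear estimation found by Donoho and Johnstone [3]. Here, however, the rules are nonlinear in the curves, and only the map inside the semimetric is linear. We know of no earlier lower bound that covers all such maps.

The closest work on regression from noisy curves of low intrinsic dimension is that of Lin and Yao [4]. They assume smooth curves on a smooth manifold, and their rate contains the error made in smoothing each curve separately. Translates of a jump do not form a differentiable manifold [5]. We therefore use doubling measures, as Kpotufe [6] does for noiseless covariates.

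Spectral methods recover neighbours under high-dimensional noise when the clean data lie in a low-dimensional linear subspace [7, 8]. For manifolds, local averaging [9] and multiscale principal components [10] have been analysed. Wu [11] proposes a global metric followed by a local spectral one, without a risk bound. The threshold $\sigma^2(1+\sqrt{N/m})$ for separating two Gaussian clusters from $m$ points is also known; see [12]. Theorem 2 shows that this two-cluster threshold, with $m$ the local sample size, is sufficient for an arbitrary doubling distribution.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 draws their consequences. The theorems are proved in Appendix A.

## 2. Statistical framework

### 2.1. Prediction from noisy curves

We observe

$$X_i=\chi_i+\sigma Z_i\quad(0\le i\le n),\qquad Y_i=r(\chi_i)+\xi_i\quad(1\le i\le n).\tag{2.1}$$

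The latent curves $\chi_i\in\mathbb R^N$ have law $P$, with support $S$. The errors are $Z_i\sim\mathcal N(0,I_N)$ and $\xi_i\sim\mathcal N(0,1)$, and all these variables are independent. The risk of a predictor is $\mathbb E(\hat r(X_0)-r(\chi_0))^2$.

We write $\mathbb E_0$ for expectation over $(\chi_0,Z_0)$ alone. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The small ball probability is $\phi_x(u)=P(\|\chi-x\|\le u)$.

### 2.2. Local averaging with a fixed Hilbertian semimetric

For a deterministic positive semidefinite matrix $Q$, put $\|z\|_Q^2=z^\top Qz$. A *Hilbertian rule* is a predictor $\hat r(X_0)=\sum_iw_iY_i$ whose weights are measurable functions of $X_0,\dots,X_n$ and satisfy, for some such $Q$,

$$w_i\ge0,\qquad \sum_iw_i\le1,\qquad \|X_i-X_0\|_Q\le\|X_j-X_0\|_Q\ \Longrightarrow\ w_i\ge w_j.\tag{2.2}$$

This covers nearest neighbour rules, and Nadaraya–Watson rules with any nonincreasing kernel and any bandwidth computed from the curves. Tuning that uses the responses, such as cross-validation, will be covered by selection from a list of rules.

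### 2.3. A semimetric adapted to the new curve

The inputs are $\sigma$, a constant $\Gamma\ge2$ and a bandwidth $h\in(0,1]$. Put $\rho_j=2^jh$, and let $J$ be the least integer with $\rho_J\ge1$.

*Splitting the noise.* Let $\sigma_j^2=2^{j+1}\sigma^2$ for $0\le j\le J+1$. Since $\sum_j\sigma^2/\sigma_j^2<1$, the matrix $\operatorname{diag}(\sigma_j^2)-\sigma^2\mathbf 1\mathbf 1^\top$ is positive definite. For each coordinate of each $X_i$, draw an independent centred Gaussian vector with this covariance and add its components to that coordinate. This produces copies

$$X_i^{(j)}=\chi_i+\sigma_jZ_i^{(j)},$$

where all the $Z_i^{(j)}$ are independent and standard Gaussian. The device is familiar from post-selection inference [13].

*A corrected principal component semimetric.* Take $m$ curves with noise level $s$, and a scale $\rho$. Let $W$ be the $m\times N$ matrix of these curves, centred at their mean, and let $(\mu_k,\hat v_k)$ be the eigenpairs of $W^\top W$. With $\kappa=10^{-6}\Gamma^{-12}$, define

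$$\|Bz\|^2=\sum_{k:\ \mu_k\ge Ns^2+\kappa m\rho^2}\frac{\mu_k}{\mu_k-Ns^2}\,\langle z,\hat v_k\rangle^2,\tag{2.3}$$

and put $B=0$ if $m=0$. The weights compensate for the fact that $\hat v_k$ may consist mostly of noise.

*Descending through the scales.* Start from $\mathcal N_{J+2}=\mathcal N_{J+1}=\{1,\dots,n\}$. For $j=J,\dots,0$, compute $B_j$ by (2.3) from the curves $X_i^{(j+1)}$, $i\in\mathcal N_{j+2}$, at scale $\rho_j$. Then set

$$\hat d_j(i)=\|B_j(X_i^{(j)}-X_0^{(j)})\|,\qquad \mathcal N_j=\{i\in\mathcal N_{j+1}:\hat d_j(i)\le\rho_j\}.$$

Let $\hat\jmath$ be the least $j\in\{0,\dots,J+1\}$ such that $|\mathcal N_{l+1}|\le12\Gamma^{11}|\mathcal N_l|$ for all $j\le l\le J$. The predictor is

$$\hat r_h(X_0)=\frac1{|\mathcal N_{\hat\jmath}|}\sum_{i\in\mathcal N_{\hat\jmath}}Y_i.\tag{2.4}$$

This is the uniform-kernel estimator for the semimetric $\max_{\hat\jmath\le j\le J}\hat d_j/\rho_j$, which is built around $X_0$. It costs $O(\log(2/h))$ singular value decompositions.

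## 3. The main results

### 3.1. The exact rate of Hilbertian rules for shifted jumps

*About the curves.* The grid is the cycle $\mathbb Z_N$, with cyclic distance $|\cdot|$. We take $\sigma=1$ and $\chi=\psi_\theta=\psi(\cdot-\theta)$, with $\theta$ uniform on $\mathbb Z_N$. For some $V\ge1$, the template satisfies

$$\sum_t|\psi(t)-\psi(t-1)|\le V,\qquad \|\psi_\theta-\psi_{\theta'}\|^2\ge|\theta-\theta'|/V.\tag{3.1}$$

The second condition expresses the presence of a jump and makes the shift identifiable. A sawtooth of unit height and the indicator of a half cycle both satisfy (3.1) with $V=2$.

*About the regression operator.* We have $r(\psi_\theta)=g(\theta)$, where $0<\alpha\le1$ and

$$g\in\mathcal G_\alpha=\{g:\ |g(\theta)-g(\theta')|\le(|\theta-\theta'|/N)^\alpha\}.\tag{3.2}$$

**Theorem 1.** *Assume (3.1). There are positive constants $c,C,N_0$, depending only on $V$ and $\alpha$, such that the following holds for $N\ge N_0$ and $n\le\exp(N^{1/4})$.*

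*(a) For every list $\mathcal L$ of at most $\exp(N^{1/4})$ Hilbertian rules, possibly chosen with knowledge of $\psi$,*

$$\sup_{g\in\mathcal G_\alpha}\ \mathbb E\min_{\hat r\in\mathcal L}\mathbb E_0\big(\hat r(X_0)-g(\theta_0)\big)^2\ \ge\ c\,\big(N^2\log(nN)\big)^{-2\alpha/3}.$$

*(b) If also $n\ge N^6$, there is a Hilbertian rule, depending only on $n$ and $N$, whose risk is at most $C(N^2\log n)^{-2\alpha/3}$ for every $g\in\mathcal G_\alpha$.*

The minimum in (a) is inside the expectation. The bound therefore applies to every method of selecting from $\mathcal L$ with the training sample.

The rate can be understood as follows. A shift by $m$ steps changes the curve by a vector of squared norm about $m$. There are $N/m$ possible locations for this vector, and a quadratic form that responds to all of them has fluctuations of order $\sqrt{N/m}$. Keeping the nearest of $n$ curves gains only a factor $\sqrt{\log n}$. These quantities balance when $m^3\log n=N$. Lemma 5 makes this argument valid for every $Q$.

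### 3.2. Rate of convergence of the adapted estimator

*About the distribution of the curves.* The support $S$ has diameter at most 1, and

$$\phi_y(2u)\le\Gamma\phi_y(u)\qquad(y\in S,\ u>0).\tag{3.3}$$

No smoothness of the curves or of $S$ is assumed.

*About the regression operator.* For some $\beta>0$,

$$|r(y)-r(y')|\le\|y-y'\|^\beta\qquad(y,y'\in S).\tag{3.4}$$

Values $\beta>1$ are meaningful on non-differentiable sets: (3.2) corresponds to $\beta=2\alpha$. A Hölder constant other than 1 only changes the constant $C$ below.

**Theorem 2.** *Assume (3.3) and (3.4). There are constants $C_*=C_*(\Gamma)$ and $C=C(\Gamma,\beta)$ with the following property. If $x\in S$ and $h\in(0,1]$ satisfy*

$$n\phi_x(h)\ge\log(2/h),\qquad h^2\ge C_*\sigma^2\Big(1+\sqrt{\frac N{n\phi_x(h)}}\Big),\tag{3.5}$$

*then*

$$\mathbb E\big[(\hat r_h(X_0)-r(x))^2\mid\chi_0=x\big]\le C\Big(h^{2\beta}+\frac1{n\phi_x(h)}\Big).$$

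This is the usual bound for noiseless curves. It holds here even when $h^2$ is far below $\sigma^2\sqrt N$, the fluctuation of an observed squared distance.

Two features of the construction drive the proof. First, $B_j$ is learned on $\mathcal N_{j+2}$ but applied to the smaller set $\mathcal N_{j+1}$. Curves at the edge of $\mathcal N_{j+1}$ are then well represented when the directions are learned. Second, the probability of failure at level $j$ decays like $e^{-2^j}$, so passing through many scales costs no logarithm.

### 3.3. Minimax optimality

Let $\mathcal F$ be the set of pairs $(P,r)$ that satisfy the assumptions of Section 3.2 and the fractal condition $\phi_x(u)\ge u^D/\Gamma$ for $x\in S$ and $0<u\le1$. Put

$$h_*=\max\Big\{n^{-1/(2\beta+D)},\ (\sigma^4N/n)^{1/(4+D)},\ \sigma\Big\}.$$

**Theorem 3.** *Let $D,\beta>0$, let $N\ge2\lceil2D\rceil$, and let $\Gamma$ exceed a constant depending only on $D$. For all $n\ge1$ and $\sigma>0$,*

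$$\inf_{\hat r}\sup_{(P,r)\in\mathcal F}\mathbb E\big(\hat r(X_0)-r(\chi_0)\big)^2\asymp\min(1,h_*)^{2\beta},$$

*with constants depending only on $D,\beta,\Gamma$. For a large enough constant $C'$, the rate is attained by (2.4) with $h=C'h_*$ if $C'h_*\le1$, and by the mean response otherwise.*

The three terms of $h_*$ are the costs of learning $r$, of learning the directions in which the curves vary, and of locating the new curve.

## 4. Applications and discussions

### 4.1. Horizontal variation

**Corollary 4.** *In the model of Section 3.1, let $N\ge N_0(V,\alpha)$ and $n\ge N^3$. After rescaling the curves, estimator (2.4) has risk at most $CN^{-2\alpha}$ on $\mathcal G_\alpha$, with a tuning that depends on $\psi$ only through $V$. No predictor has worst-case risk below $cN^{-2\alpha}$.*

*Proof.* Divide the curves by $V\sqrt N$, so that $\sigma^2=1/(V^2N)$. By (3.1) and (A.2) below, squared distances are comparable to $|\theta-\theta'|/N$. Hence $\phi_x(u)\asymp u^2+1/N$ for $u\le1$. Theorem 2 applies with $\beta=2\alpha$ and $h^2=C'/N$, and $n\phi_x(h)\ge N^2$. This gives the upper bound.

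For the lower bound, take $g(\theta)=N^{-\alpha}(\theta\bmod2)$ on $\{0,\dots,N-1\}$ and reveal $\lfloor\theta_0/2\rfloor$. Two consecutive shifts are at distance at most $V$ in the original units. Every test between them therefore errs with probability at least $\Phi(-V/2)$, where $\Phi$ is the standard normal distribution function. □

For a Lipschitz response, the adapted semimetric thus reaches risk $N^{-2}$ from $N^3$ curves. With $\exp(N^{1/4})$ curves, every Hilbertian rule still has worst-case risk at least $cN^{-3/2}$.

### 4.2. Vertical variation

If only the amplitude of a fixed pattern varies, the projection on that pattern is a sufficient statistic, and a Hilbertian semimetric of rank one discards no information. This agrees with the good performance of principal components on aligned patterns in [2].

The two kinds of variation can also be combined. Let $\chi=a\psi_\theta$, with $\psi$ the indicator of a half cycle and $a$ uniform on $[1,2]$, independent of $\theta$. After rescaling, $\phi_x(u)\asymp u(u^2+1/N)$. The upper bound of Theorem 3 then applies with $D=3$.

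### 4.3. The cost of measurement noise

Suppose distances are measured in the normalised $L_2$ norm of the grid, and each measurement has unit variance. Then $\sigma^2=1/N$. For $\beta\ge1$ the middle term of $h_*$ never exceeds the larger of the other two, and the minimax risk is

$$n^{-2\beta/(2\beta+D)}+N^{-\beta}.$$

For Lipschitz operators, measurement noise therefore costs only $1/N$, however rough the individual curves are.

## Conclusion

For noisy shifted jumps, and in the range covered by Theorem 1, neither more curves nor cross-validation can make a fixed Hilbertian semimetric optimal. Letting the basis depend on the curve removes the obstruction. This gives a theoretical reason for the principle behind Bagidis.

We have not proved that the Bagidis algorithm itself attains these rates. Theorem 1 covers principal components computed from the population or, by conditioning, from an independent unlabelled sample. It does not cover an unrestricted matrix fitted to the training curves, or signed weights. The adapted estimator uses Gaussian noise of known level, and its constants have not been tuned for practice.

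## Appendix A. Proofs

Positive constants $c,C$ may vary between occurrences. They depend only on the parameters named in the statement being proved.

### Appendix A.1. Proof of Theorem 1(a)

**Lemma 5.** *Let $Q\ne0$ be positive semidefinite, let $\Lambda\ge1$, and put $F_w(u)=\mathbb P(\|w+Z\|_Q^2\le u)$, with $Z$ standard Gaussian. There is a symmetric matrix $A$, depending only on $Q$ and $\Lambda$, with $\|A\|_F^2\le6\Lambda$ and the following property. If $\Lambda\|Av\|^2\le1$ and $|\langle Av,w\rangle|\le1$, then*

$$F_{w+v}(u)\le e^{13}\big(F_w(u)+e^{-\Lambda}\big)\quad\text{for all }u.$$

*Proof.* Let $\Lambda\|y\|^2\le1$. The likelihood ratio of $\mathcal N(y,I)$ to $\mathcal N(0,I)$ is at most $e^2$ on the set $\{z:\langle y,z-y\rangle\le\sqrt2\}$. The complement has probability at most $e^{-\Lambda}$ under $\mathcal N(y,I)$. Hence, for every $w'$,

$$F_{w'+y}\le e^2F_{w'}+e^{-\Lambda}.\tag{A.1}$$

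If $Q$ has rank at most $6\Lambda$, let $A$ project on its range. Then $F_{w+v}=F_{w+Av}$, and (A.1) finishes the proof. Otherwise put $A_t=tQ(I+tQ)^{-1}$. The function $t\mapsto\|A_t\|_F^2$ increases continuously from 0 to the rank of $Q$. Choose $\gamma$ with $\|A_\gamma\|_F^2=6\Lambda$, and set $A=A_\gamma$.

The function $F_w$ is continuous. It is log-concave by Prékopa's theorem [14], because the set $\{(z,u):\|w+z\|_Q^2\le u\}$ is convex. Let $F_w(u_0)=e^{-\Lambda}$, and let $s>0$ be the right derivative of $\log F_w$ at $u_0$. Then $F_w(u)\le\min(1,e^{s(u-u_0)})$ for all $u$. The Laplace transform $\mathcal T(t)=\int te^{-tu}F_w(u)\,du$ therefore satisfies

$$\mathcal T(s/2)\le2e^{-su_0/2},\qquad \mathcal T(s/4)\ge e^{-\Lambda}e^{-su_0/4}.$$

In an eigenbasis of $Q$, with eigenvalues $q_l$,

$$\mathcal T(t)=\prod_l(1+2tq_l)^{-1/2}\exp\Big(-\frac{tq_lw_l^2}{1+2tq_l}\Big).$$

The terms involving $w$ contribute a nonnegative amount to $\log\mathcal T(2t)-2\log\mathcal T(t)$. Thus

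$$\log\frac{\mathcal T(2t)}{\mathcal T(t)^2}\ge-\frac12\sum_l\log\Big(1-\Big(\frac{2tq_l}{1+2tq_l}\Big)^2\Big)\ge\frac12\|A_{2t}\|_F^2.$$

Taking $t=s/4$ gives $\|A_{s/2}\|_F^2\le4\Lambda+2\log2<6\Lambda$, so $s\le2\gamma$. By concavity for $u\ge u_0$, and by monotonicity for $u<u_0$,

$$F_w(u+5/\gamma)\le e^{10}\max\big(F_w(u),e^{-\Lambda}\big).$$

Now let $v'=(I-A)v$, so that $\gamma Qv'=Av$. Then

$$\gamma\|w+Z\|_Q^2\le\gamma\|w+v'+Z\|_Q^2-2\langle Av,w\rangle-2\langle Av,Z\rangle.$$

The last two terms add up to at most 5, except with probability $e^{-\Lambda}$. So $F_{w+v'}(u)\le F_w(u+5/\gamma)+e^{-\Lambda}$. Applying (A.1) with $w'=w+v'$ and $y=Av$ completes the proof. □

*Step 1: a random regression function.* Put $\Lambda=\log(nN)$ and $\delta=1/200$. For large $N$ we have $\Lambda\le2N^{1/4}$. Fix absolute constants $\lambda\ge2$ and $L\in\mathbb N$ such that

$$\lambda^{-1}+\sum_{k\ge1}e^{-\lambda k/8}\le\delta/3,\qquad 2\lambda^2e^{13}/L\le\delta/3.$$

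Let $m=\lfloor c_1(N/\Lambda)^{1/3}\rfloor$, where $c_1=c_1(V)\le1$ is chosen in Step 2, and put $\ell=Lm$. Take $K=\lfloor N/\ell\rfloor\ge N/(2\ell)$ disjoint arcs $I_b$ of length $\ell$, called blocks. Cut each block into $L$ arcs of length $m$, called cells.

Give each cell $p$ an independent uniform sign $\omega_p$. For $\theta\in p$, put $\omega(\theta)=\omega_p$ and $\varphi(\theta)=\operatorname{dist}(\theta,\mathbb Z_N\setminus p)/m$. Outside the blocks, put $\omega=\varphi=0$. Define

$$g=\epsilon\,\omega\varphi,\qquad \epsilon=\tfrac12(m/N)^\alpha.$$

Then $|g(\theta)-g(\theta')|\le2\epsilon\min(1,|\theta-\theta'|/m)$, so $g\in\mathcal G_\alpha$. The mean of $\varphi$ on a cell is at least $1/4$, so $\mathbb E_0[\omega(\theta_0)g(\theta_0)]\ge\epsilon/8$.

Fix one rule of the list. We may assume $Q\ne0$, since equal weights satisfy (2.2) for every $Q$. Let $A$ be given by Lemma 5.

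*Step 2: shifts within a block have comparable distance distributions.* Put $\dot\psi_t=\psi(t)-\psi(t-1)$. Telescoping gives

$$\psi_\theta-\psi_{\theta'}=\sum_t\dot\psi_t\,\mathbf 1_{t+[\theta,\theta')},\qquad\text{and hence}\quad\|\psi_\theta-\psi_{\theta'}\|^2\le V^2|\theta-\theta'|.\tag{A.2}$$

Let $\Pi_I$ project on the coordinates in $I$, and define

$$a_b=\sum_t|\dot\psi_t|\,\|A\Pi_{t+I_b}\|_F,\qquad G_b=\sqrt\ell\sum_t|\dot\psi_t|\,\|\Pi_{t+I_b}AZ_0\|.$$

For $\theta,\theta'\in I_b$, the vector $v=\psi_\theta-\psi_{\theta'}$ satisfies $\|Av\|\le\sqrt\ell\,a_b$ and $|\langle Av,Z_0\rangle|\le G_b$. Also $\mathbb EG_b\le\sqrt\ell\,a_b$.

The blocks are disjoint, so Cauchy–Schwarz gives $\sum_ba_b^2\le6V^2\Lambda$. Call $b$ good if $a_b^2\le6V^2\Lambda/(\delta K)$. At most $\delta K$ blocks are not good. For a good block,

$$\ell^2a_b^2\le C\Lambda\ell^3/N\le Cc_1^3,\qquad \Lambda\ell a_b^2\le C\Lambda^2\ell^2/N\le Cc_1^2.$$

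Choose $c_1$ so small that $V\ell a_b\le\delta/2$ and $\Lambda\ell a_b^2\le1$. Then $\mathbb P(G_b>1/2)\le\delta$.

Fix a good block $b$, a shift $\theta_0\in I_b$, and a value of $Z_0$ with $G_b\le1/2$. For all $\theta,\theta'\in I_b$, Lemma 5 applies to $v=\psi_\theta-\psi_{\theta'}$ and $w=\psi_{\theta'}-X_0$, because $|\langle Av,w\rangle|\le V\ell a_b+G_b\le1$.

Put $\Delta_i=\|X_i-X_0\|_Q^2$, and let $p_0$ be the cell of $\theta_0$. Define

$$F(u)=\mathbb P(\Delta_i\le u\mid\theta_i\in I_b),\qquad F^\circ(u)=\mathbb P(\Delta_i\le u,\ \theta_i\in p_0\mid\theta_i\in I_b).$$

Averaging the conclusion of the lemma over $\theta\in p_0$ and $\theta'\in I_b$ gives

$$F^\circ\le e^{13}(F+e^{-\Lambda})/L.\tag{A.3}$$

*Step 3: the cell of the new curve receives little weight.* Let $n_b(u)$ and $n^\circ(u)$ count the indices with $\Delta_i\le u$ whose shift lies in $I_b$ and in $p_0$, respectively. Put $R=\sup_un^\circ(u)/n_b(u)$, with $0/0=0$. By (2.2), every set $\{i:w_i>y\}$ has the form $\{i:\Delta_i\le u\}$. Integrating over $y$ gives

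$$\sum_{i:\theta_i\in p_0}w_i\le R.$$

Condition on which block, if any, contains each training shift, and let $n_b$ be the number in $I_b$. Keep $\theta_0$ and $Z_0$ as in Step 2. Write $\Delta_{(1)}<\Delta_{(2)}<\cdots$ for the ordered distances in the block. We use three facts.

1. Except with probability $1/\lambda$, we have $n^\circ(u)\le\lambda n_bF^\circ(u)$ for all $u$. This is Daniels' inequality [15]: a uniform empirical distribution function crosses the line of slope $\lambda$ with probability $1/\lambda$.
2. The event $F(\Delta_{(k)})>\lambda k/n_b$ has probability at most $e^{-\lambda k/8}$, by Chernoff's bound.
3. The event $F(\Delta_{(1)})<e^{-\Lambda}$ has probability at most $ne^{-\Lambda}=1/N\le\delta/3$.

The supremum defining $R$ is attained at some $\Delta_{(k)}$. Outside the exceptional events, (A.3) therefore gives $R\le2\lambda^2e^{13}/L$. So the conditional mean of $R$ is at most $\delta$.

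Now put $R_b=\mathbb E_0[R\mid\theta_0\in I_b]\in[0,1]$. Given the block memberships, the $R_b$ are independent, since each uses only the training curves of its own block. For good $b$, the mean of $R_b$ is at most $2\delta$. Hoeffding's inequality shows that, except with probability $e^{-2\delta^2K}$,

$$K^{-1}\sum_bR_b\le4\delta=1/50.\tag{A.4}$$

*Step 4: conclusion.* Put

$$e(X_0)=\sum_iw_i\xi_i,\qquad T_{pp'}=\mathbb E_0\Big[\mathbf 1_{\{\theta_0\in p\}}\sum_{i:\theta_i\in p'}w_i\varphi(\theta_i)\Big].$$

Both are independent of the signs, and

$$\mathbb E_0[\omega(\theta_0)\hat r(X_0)]=\epsilon\operatorname{tr}T+\epsilon\sum_{p\ne p'}T_{pp'}\omega_p\omega_{p'}+\sum_p\omega_p\,\mathbb E_0[\mathbf 1_{\{\theta_0\in p\}}e].\tag{A.5}$$

If $\mathbb E_0e^2>9\epsilon^2$, then $\mathbb E_0(\hat r-g)^2\ge\epsilon^2$, because $|\hat r-e-g|\le2\epsilon$. Suppose instead that $\mathbb E_0e^2\le9\epsilon^2$. We bound the three terms of (A.5).

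- On the event (A.4), $\operatorname{tr}T\le1/50$.
- The matrix $T$ is nonnegative, with row sums at most $m/N$, so $\|T\|^2\le\|T\|_F^2\le m/N$. The Hanson–Wright inequality [16] bounds the probability that the off-diagonal sum exceeds $u$ by $2\exp(-c\min(u^2/\|T\|_F^2,u/\|T\|))$. For $u=1/50$ this is at most $2e^{-c\sqrt{N/m}}$.
- The squared coefficients of the last sum add up to at most $9\epsilon^2m/N$. By Hoeffding's inequality, that sum exceeds $\epsilon/50$ with probability at most $e^{-cN/m}$.

Outside these exceptional events, (A.5) is at most $3\epsilon/50<\epsilon/16$. By Step 1, $\mathbb E_0|\hat r-g|\ge\epsilon/16$.

Since $m\le N^{1/3}$, each rule has conditional risk at least $(\epsilon/16)^2$, except with probability $Ce^{-cN^{1/3}}$. For large $N$, this holds for all rules of $\mathcal L$ at once with probability at least $1/2$. Averaging over the signs proves (a). □

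### Appendix A.2. Proof of Theorem 1(b)

Let $m=\lceil3(N/\log n)^{1/3}\rceil$, so that $4\le m\le N$ for large $N$. Partition the cycle into $K\le2N/m$ arcs of length at most $m$. Let $\Pi$ project on the vectors that are constant on each arc. With $\gamma=1/m$, take normalised weights proportional to

$$e_i=\exp\big(-\gamma\|\Pi(X_i-X_0)\|^2/2\big).$$

Put $v_\theta=\Pi(\psi_\theta-\psi_{\theta_0})$, $z=\Pi Z_0$, $a=\gamma/(1+\gamma)$ and $a'=2\gamma/(1+2\gamma)$. Bounded variation gives $\|(I-\Pi)\psi_\theta\|^2\le V^2m$. Hence

$$|\theta-\theta_0|/V-4V^2m\le\|v_\theta\|^2\le V^2|\theta-\theta_0|.\tag{A.6}$$

Let $\mathbb E'$ denote expectation given $(\theta_0,Z_0)$. Gaussian integration gives $\mathbb E'[e_i\mid\theta_i=\theta]=\mu f(\theta)$, where

$$\mu=(1+\gamma)^{-K/2}e^{-a\|z\|^2/2},\qquad f(\theta)=e^{-a\|v_\theta\|^2/2+a\langle v_\theta,z\rangle}.$$

It also gives

$$\mu^{-2}\,\mathbb E'[e_i^2\mid\theta_i=\theta]\le e^{\gamma^2K+\gamma^2\|z\|^2}\,e^{-a'\|v_\theta\|^2/2+a'\langle v_\theta,z\rangle}.$$

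By Cauchy–Schwarz and $a'\le1/2$, the mean of the right side over $z$ is at most $e^{3\gamma^2K}\le n^{1/4}$. Since $f(\theta_0)=1$, we have $\mathbb E'e_i\ge\mu/N$. Therefore $\Theta=\mathbb E'e_i^2/(n(\mathbb E'e_i)^2)$ satisfies

$$\mathbb E\Theta\le N^2n^{-3/4}\le N^{-2}.$$

By Chebyshev's inequality, $\sum_ie_i\ge n\mathbb E'e_1/2$ except with conditional probability $4\Theta$. Given all the curves, the mean squared error is at most

$$\sum_iw_i^2+\sum_iw_i\big(|\theta_i-\theta_0|/N\big)^{2\alpha}\le2.$$

The risk is thus at most

$$12\,\mathbb E\Theta+2\,\mathbb E\sum_\theta\Big(\frac{|\theta-\theta_0|}N\Big)^{2\alpha}\frac{f(\theta)}{\sum_{\theta'}f(\theta')}.$$

Let $\bar v$ be the mean of $v_\theta$ over $\theta_0,\dots,\theta_0+m-1$, so that $\|\bar v\|^2\le V^2m$. Jensen's inequality gives $\sum_{\theta'}f(\theta')\ge m\,e^{-V^2/2+a\langle\bar v,z\rangle}$. Integrating over $z$, and using $1/(2m)\le a\le1/4$ and (A.6), we obtain

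$$\mathbb E\Big[\frac{f(\theta)}{\sum_{\theta'}f(\theta')}\ \Big|\ \theta_0\Big]\le\frac Cm\,e^{-a\|v_\theta\|^2/2+a^2\|v_\theta-\bar v\|^2/2}\le\frac Cm\,e^{-|\theta-\theta_0|/(8Vm)}.$$

Summing over $\theta$ bounds the risk by $C(m/N)^{2\alpha}$, as required. □

### Appendix A.3. Proof of Theorem 2

**Lemma 6.** *Let $x,y,y_1,\dots,y_m\in\mathbb R^N$ satisfy*

$$\|y-x\|\le\tfrac52\rho,\qquad \sum_i\|y_i-x\|^2\le C_1m\rho^2.$$

*Suppose that the balls of radius $\rho/50$ around $x$ and around $y$ each contain at least $pm$ of the $y_i$, where $p=\Gamma^{-12}/12$. Compute $B$ by (2.3) from the curves $y_i+sZ_i$, and let $Z'$ be a further independent standard Gaussian vector. Then*

$$\mathbb P\Big(\big|\|B(y-x+sZ')\|-\|y-x\|\big|>\frac\rho4\Big)\le Ce^{-c/\zeta},\qquad \zeta=\frac{s^2}{\rho^2}+\frac{Ns^4}{m\rho^4},$$

*where $c$ and $C$ depend only on $\Gamma$ and $C_1$.*

*Proof.* Scale so that $\rho=1$. Put $z=y-x$, $\eta=1/50$ and $\tau=\kappa m$. Let $H$ be the $m\times m$ centring matrix and $W_0$ the matrix of the centred $y_i$. Then $W=W_0+sHZ$, with $Z$ an $m\times N$ standard Gaussian matrix. Put

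$$G=W_0W_0^\top,\qquad \hat G=WW^\top-Ns^2H.$$

We have $\operatorname{tr}G\le C_1m$ and

$$\|\hat G-G\|\le2s\|ZW_0^\top\|_F+s^2\|ZZ^\top-NI\|.$$

Every centred Gaussian vector $U$ satisfies, by Jensen's and Markov's inequalities,

$$\mathbb P(\|U\|\ge t)\le\sqrt2\,\exp\big(-t^2/(4\mathbb E\|U\|^2)\big).\tag{A.7}$$

Moreover, except with probability $2e^{-t^2/2}$, the square roots of the eigenvalues of $ZZ^\top$ lie within $\sqrt m+t$ of $\sqrt N$ [17]. For $t\ge1$, this gives $s^2\|ZZ^\top-NI\|\le4m(t\sqrt\zeta+t^2\zeta)$.

Take $t=c/\sqrt\zeta$ with $c$ small; if $t<1$ the lemma is trivial. Apply (A.7) to $ZW_0^\top$ and to $Zz$. It follows that, except with probability $Ce^{-c/\zeta}$,

$$\|\hat G-G\|\le\eta\tau,\qquad s\|Zz\|\le\eta\sqrt\tau.\tag{A.8}$$

Assume (A.8) from now on. Let $E$ contain the $q$ orthonormal eigenvectors of $\hat G$ with eigenvalue at least $\tau$, and let $\Sigma$ be the diagonal matrix of these eigenvalues. Definition (2.3) amounts to $B=\Sigma^{-1/2}E^\top W$. Put $\tilde B=\Sigma^{-1/2}E^\top W_0$. Then

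$$\|(B-\tilde B)z\|\le\eta,\qquad \|\tilde B\tilde B^\top-I\|\le\eta.$$

If $\Pi$ projects on the row space of $\tilde B$, the second inequality gives $\big|\|\tilde Bz\|-\|\Pi z\|\big|\le5\eta/2$.

Let $a\in\mathbb R^m$ be the difference of the uniform probability vectors on the indices in the two balls. Then $\|z-W_0^\top a\|\le2\eta$ and $\|a\|^2\le4/(pm)$. The vector $W_0^\top EE^\top a$ lies in the range of $\Pi$. The remainder $a'=(I-EE^\top)a$ satisfies

$$\|W_0^\top a'\|^2=a'^\top Ga'\le(1+\eta)\tau\|a\|^2\le8\kappa/p\le\eta^2.$$

So $\|z-\Pi z\|\le3\eta$. Altogether, $\big|\|Bz\|-\|z\|\big|\le6.5\,\eta=0.13$.

Finally, $q(1-\eta)\tau\le\operatorname{tr}G$, so $q\le2C_1/\kappa$. Also $\|BB^\top\|\le1+Ns^2/\tau$. Thus $s^2\|B\|_F^2\le C\zeta$. By (A.7), $\|sBZ'\|\le0.1$ except with probability $\sqrt2e^{-c/\zeta}$. □

*Step 1: a regular sample.* Work conditionally on $\chi_0=x$. Put $d_i=\|\chi_i-x\|$, $\nu_j=n\phi_x(\rho_j)$, $\nu=\nu_0$ and $p_0=\Gamma^{-9}/4$. Let $\mathcal D$ be the event that both of the following hold.

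- For every $j\ge0$, at most $2\nu_j$ indices have $d_i\le\rho_j$.
- For $0\le j\le J$ and every $y\in S$ with $\|y-x\|\le5\rho_j/2$, at least $2p_0\nu_j$ indices have $\|\chi_i-y\|\le\rho_j/50$.

To check the second property, take a maximal set of such points $y$ with mutual distances greater than $\rho_j/100$. By (3.3), each of its points has $\phi_y(\rho_j/100)\ge\Gamma^{-9}\phi_x(\rho_j)$. The balls of radius $\rho_j/200$ around these points are disjoint and lie within $4\rho_j$ of $x$, so there are at most $\Gamma^{12}$ of them. Chernoff's bounds and the first part of (3.5) now give

$$\mathbb P(\mathcal D^c)\le C(J+1)e^{-c\nu}\le C/\nu.$$

*Step 2: successful levels.* Say that $i$ is *misjudged* at level $j$ if $d_i\le5\rho_j/2$ and $|\hat d_j(i)-d_i|>\rho_j/4$. Say that level $j$ *succeeds* if at most $p_0\nu e^{-2^j}$ indices are misjudged there. Let $\mathcal S_j$ be the event that $\mathcal D$ holds and levels $j,\dots,J$ succeed. In particular, $\mathcal S_{J+1}=\mathcal S_{J+2}=\mathcal D$.

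The construction has two deterministic properties.

- If $d_i\le3\rho_j/4$ and $i$ is not misjudged at any level $l\ge j$, then $i\in\mathcal N_j$.
- If $i\in\mathcal N_j$ and $d_i>5\rho_j/4$, then $5\rho_l/4<d_i\le5\rho_l/2$ for some $j\le l\le J$, and $i$ is misjudged at that level.

On $\mathcal S_j$, at most $p_0\nu$ indices in total are misjudged at levels $l\ge j$. Consequently, on $\mathcal S_j$ and for each $k>0$,

$$p_0\nu_j\le|\mathcal N_j|\le3\Gamma\nu_j,\tag{A.9}$$

$$\sum_{i\in\mathcal N_j:\ d_i>5\rho_j/4}d_i^k\le p_0\nu\sum_{l\ge0}(5\rho_l/2)^ke^{-2^l}\le C_k\nu h^k.\tag{A.10}$$

By (A.9), $|\mathcal N_{l+1}|\le12\Gamma^{11}|\mathcal N_l|$ for $j\le l\le J$. So $\hat\jmath\le j$ on $\mathcal S_j$.

*Step 3: failures are rare.* Fix $j\le J$. Condition on the latent curves and on all copies with index at least $j+2$. These determine $\mathcal N_{j+2}$ and the event $\mathcal S_{j+2}$. On that event, (A.9) shows that $m=|\mathcal N_{j+2}|$ lies between $p_0\nu_j$ and $3\Gamma^3\nu_j$.

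Let $y$ be $x$, or any $\chi_i$ with $d_i\le5\rho_j/2$. The ball of radius $\rho_j/50$ around $y$ lies within $3\rho_j=3\rho_{j+2}/4$ of $x$. It therefore contains at least $2p_0\nu_j-p_0\nu\ge pm$ members of $\mathcal N_{j+2}$. By (A.10) with $k=2$, we also have $\sum_{i\in\mathcal N_{j+2}}d_i^2\le C_1m\rho_j^2$, with $C_1=C_1(\Gamma)$.

The noises of copies $j+1$ and $j$ are independent of each other and of the conditioning. The noise in $X_i^{(j)}-X_0^{(j)}$ has level $\sqrt2\sigma_j=\sigma_{j+1}$. So Lemma 6 applies with $s=\sigma_{j+1}$. By (3.5), and taking $C_*\ge1$, we have $\zeta\le C2^{-j}/C_*$.

At most $2\Gamma^{j+2}\nu$ indices have $d_i\le5\rho_j/2$. Markov's inequality therefore gives

$$\mathbb P(\mathcal S_{j+1}\setminus\mathcal S_j)\le C\Gamma^je^{2^j}e^{-cC_*2^j}\le Ce^{-2^j},\tag{A.11}$$

once $C_*$ is large enough in terms of $\Gamma$.

*Step 4: the risk.* Given everything except the $\xi_i$, the mean squared error is at most

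$$|\mathcal N_{\hat\jmath}|^{-1}\Big(1+\sum_{i\in\mathcal N_{\hat\jmath}}d_i^{2\beta}\Big).$$

This never exceeds 2, so $\mathcal D^c$ contributes at most $C/\nu$.

On $\mathcal S_j$, we have $\mathcal N_{\hat\jmath}\subset\mathcal N_j$, and the stopping rule gives $|\mathcal N_{\hat\jmath}|\ge(12\Gamma^{11})^{-j}p_0\nu$. By (A.10) with $k=2\beta$, the last display is then at most $C^{j+1}(h^{2\beta}+1/\nu)$.

Split $\mathcal D$ into $\mathcal S_0$ and the events $\mathcal S_{j+1}\setminus\mathcal S_j$. The theorem follows from (A.11), because $\sum_jC^je^{-2^j}<\infty$. □

### Appendix A.4. Proof of Theorem 3

*Upper bound.* Let $h=C'h_*\le1$. Then $n\phi_x(h)\ge nh^D/\Gamma$, and hence

$$n\phi_x(h)\ge\Gamma^{-1}\max\big\{C'^{\,2\beta+D}h^{-2\beta},\ C'^{\,4+D}\sigma^4Nh^{-4}\big\}.$$

Also $h\ge C'\sigma$. For large $C'$, condition (3.5) holds at every $x\in S$, and Theorem 2 gives risk $Ch^{2\beta}$. If $C'h_*>1$, the mean response has risk at most 2.

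*A family of models.* Put $d=\lceil2D\rceil$, $\lambda=2^{-d/D}\le1/4$, $c_0=1/(4\sqrt d)$ and $N'=N-d\ge N/2$. For an integer $I\ge0$, define $K=2^{dI}$ centres in the first $d$ coordinates by

$$z_a=c_0\sum_{l=0}^{I-1}\lambda^la_l,\qquad a_l\in\{0,1\}^d.$$

Put $h=c_0\lambda^I/4$, so that $K\asymp h^{-D}$. In the remaining coordinates, draw independent vectors $u_a$, uniform on $\{\pm N'^{-1/2}\}^{N'}$. Draw also independent uniform signs $\omega_a$. Let $P$ be uniform on the $2K$ points $z_a+\varsigma hu_a$, $\varsigma=\pm1$, and set

$$r(z_a+\varsigma hu_a)=\varsigma\omega_ah^\beta/2.$$

These points are $2h$-separated and form a set of diameter at most 1, so (3.4) holds. Points whose addresses first differ at digit $l$ are at distance comparable to $\lambda^l$. The points sharing $l$ given initial digits have mass $\lambda^{lD}$. Hence $\phi_x(u)\asymp\max(u,h)^D$ for $u\le1$, with constants depending only on $D$. So $(P,r)\in\mathcal F$ when $\Gamma$ is large enough.

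*Lower bound.* Choose $I$ so that $\lambda c_2\min(1,h_*)\le h\le c_2\min(1,h_*)$, where $c_2$ is a small constant. It suffices to show that every guess of $\varsigma_0\omega_{a_0}$ is wrong with probability bounded away from zero.

Reveal all the addresses $a_i$, including $a_0$, and the training signs $\varsigma_1,\dots,\varsigma_n$. With probability at least $1/2$, the number $m$ of training curves with address $a_0$ is at most $2n/K\le Cnh^D$. Condition on such a value of $m$. There are three cases.

1. If $h_*=\sigma$, reveal all the $u_a$ and $\omega_a$. Guessing $\varsigma_0$ fails with probability at least $\Phi(-h/\sigma)\ge\Phi(-1)$.

2. If $h_*=n^{-1/(2\beta+D)}$, reveal all the $u_a$ and $\varsigma_0$. Guessing $\omega_{a_0}$ fails with probability at least $\Phi(-\sqrt m\,h^\beta/2)\ge c$.

3. If $h_*=(\sigma^4N/n)^{1/(4+D)}$, reveal all the $\omega_a$. The responses then carry no further information. The last $N'$ coordinates of

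$$U=\frac1{\sigma\sqrt m}\sum_{i\ge1:\ a_i=a_0}\varsigma_iX_i,\qquad U'=X_0/\sigma$$

   are sufficient; if $m=0$, let $U$ be pure noise. Put $b=h\sqrt m/(\sigma\sqrt{N'})$ and $b'=h/(\sigma\sqrt{N'})$. Given $\varsigma_0$, the pairs $(U_t,U'_t)$ are independent. Their marginal laws do not depend on $\varsigma_0$. With respect to the product of these marginals, each pair has density

$$1+\varsigma_0\tanh(bU_t)\tanh(b'U'_t).$$

   Now $\mathbb E\tanh^2(bU_t)\le\min(1,b^2(1+b^2))\le2b^2$, and likewise for $b'$. For either value of $\varsigma_0$, the chi-square divergence from the product law is therefore at most

$$\exp\big(4mh^4/(\sigma^4N')\big)-1\le\exp(Cc_2^{4+D})-1.$$

   For small $c_2$ this is at most $1/4$. The two laws are then within total variation $1/2$, and every guess fails with probability at least $1/4$.

In each case the Bayes risk is at least $ch^{2\beta}$, which proves the lower bound. □
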